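# A Line and a Hyperbola: A Short Proof of Class Disparity in Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training can help one class at the expense of another. Xu, Liu, Li, Jain and Tang explained this effect with a mixture of two Gaussians of unequal variance. They computed the class-wise errors of the optimal natural and robust linear classifiers, and concluded that robustness improves the easier class and harms the harder one. In this work, we give a short, complete proof of their formulas and their conclusion, for all parameters they allow. The standardized margins of the two classes lie on a line that moves with the perturbation radius, and at the optimum they also lie on a hyperbola that does not move. The results follow without a formula for the optimal intercept. The argument also shows that the gap between the classes grows with the radius for every mean vector and every perturbation norm.

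## 1 Introduction

Adversarial training (Madry et al., 2018) fits a classifier to the worst small perturbation of each input. Xu et al. (2021) observed that its cost in accuracy is shared very unequally among the classes, even on balanced data, and named this the *robust fairness* problem.

Their main theoretical result concerns two Gaussian classes, one more spread out than the other, and has three parts. Their Theorem 1 gives the class-wise errors of the best linear classifier. Their Theorem 2 gives those of the best robust linear classifier. Their Corollary 1 says that the second classifier is strictly better on the compact class and strictly worse on the other.

Their proof, like the later treatments that we know, passes through a closed form for the optimal intercept. We show that this computation can be removed. Our contributions are:

- We prove all three parts in one argument, including existence, uniqueness and global optimality of the classifier. It uses only the Cauchy–Schwarz inequality and one-variable calculus.
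- We obtain the comparison between natural and robust training from a single identity, without comparing the error formulas.
- We use the same identity to extend their result on non-robust features to arbitrary means, norms and radii (Appendix A).

## 2 Preliminary Studies

We first review the existing proof, to make clear what is simplified. Xu et al. proceed in three stages.

1. They argue that the optimal weights are all equal, by replacing a smaller weight with a larger one.
2. They solve the first-order condition, a quadratic equation in the intercept, and substitute a root into the class-wise errors.
3. They differentiate that root with respect to the class mean and bound the derivative from below.

Their conclusions are correct, but the first two stages need more work. In stage 1, the replacement is asserted to reduce both errors, and no property of an optimum is used to justify this. The assertion fails in general. Take class means $\pm\theta=\pm(\eta,\dots,\eta)$ and intercept $0$. Passing from $w=(1,1,1,1,2)$ to $(2,1,1,1,2)$ lowers $\langle w,\theta\rangle/\|w\|_2$ from $6\eta/\sqrt8$ to $7\eta/\sqrt{11}$, so both errors increase. In stage 2, the objective is not convex and has two stationary points, so global optimality remains to be checked.

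Table 1 compares the two routes. Our treatment of the weights is standard (see Section 4). The simplification that we claim lies in the other three rows.

**Table 1.** The work required by each proof.

| Task | Xu et al. (2021) | This work |
|---|---|---|
| Weights | Two lemmas, by replacing weights | Cauchy–Schwarz |
| Optimum | Solve a quadratic for the intercept | The derivative has the sign of $t^2-T^2$ |
| Error formulas | Substitute the root and simplify | Read off at $t=T$ |
| Effect of robustness | Differentiate the root and estimate | $Kv\pm\sqrt{v^2+2\log K}$ both increase with $v$ |

## 3 Theoretical Analysis

In this section, we state the three results of Xu et al. with their original numbering, and then prove them together.

**Notation.** A linear classifier is $f(x)=\operatorname{sign}(\langle w,x\rangle+b)$, with $\operatorname{sign}(0)=+1$. Its *standard error* on class $y$ is $\mathcal R_{\rm nat}(f,y)=\Pr(f(x)\ne y\mid y)$. Its *robust error* at radius $\epsilon$ is

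$$\mathcal R_{\rm rob}(f)=\Pr\big(\exists\,\delta:\ \|\delta\|_\infty\le\epsilon,\ f(x+\delta)\ne y\big).$$

At $\epsilon=0$ this is the average standard error. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\mathbf 1$ for the all-ones vector.

### 3.1 A Binary Classification Task

Fix $d\ge1$, $\eta>0$, $\sigma>0$ and $K>1$, and let $\theta=\eta\mathbf 1\in\mathbb R^d$. The label $y$ is uniform on $\{-1,+1\}$, and

$$x\sim\begin{cases}\mathcal N(\theta,\,K^2\sigma^2I)&\text{if }y=+1,\\ \mathcal N(-\theta,\,\sigma^2I)&\text{if }y=-1.\end{cases}\tag{1}$$

For a radius $0\le\epsilon<\eta$, put

$$A=\frac{2\sqrt d\,\eta}{(K^2-1)\sigma},\qquad B=\frac{2\sqrt d\,(\eta-\epsilon)}{(K^2-1)\sigma},\qquad q=\frac{2\log K}{K^2-1}.$$

The first result says that class $+1$ is already the harder class under natural training.

**Theorem 1.** *Under (1), exactly one linear classifier $f_{\rm nat}$ minimizes the average standard error. It satisfies*

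$$\begin{aligned}\mathcal R_{\rm nat}(f_{\rm nat},-1)&=\Phi\big(A-K\sqrt{A^2+q}\big),\\ \mathcal R_{\rm nat}(f_{\rm nat},+1)&=\Phi\big(-KA+\sqrt{A^2+q}\big),\end{aligned}$$

*and $\mathcal R_{\rm nat}(f_{\rm nat},-1)<\mathcal R_{\rm nat}(f_{\rm nat},+1)$.*

### 3.2 The Optimal Robust Linear Model

The next two results describe the effect of an adversary.

**Theorem 2.** *Under (1), for each $0\le\epsilon<\eta$, exactly one linear classifier $f_{\rm rob}$ minimizes the robust error. It satisfies*

$$\begin{aligned}\mathcal R_{\rm nat}(f_{\rm rob},-1)&=\Phi\Big(B-K\sqrt{B^2+q}-\frac{\sqrt d\,\epsilon}{\sigma}\Big),\\ \mathcal R_{\rm nat}(f_{\rm rob},+1)&=\Phi\Big(-KB+\sqrt{B^2+q}-\frac{\sqrt d\,\epsilon}{K\sigma}\Big).\end{aligned}$$

**Corollary 1.** *As $\epsilon$ increases through $[0,\eta)$, the standard error of $f_{\rm rob}$ strictly decreases on class $-1$ and strictly increases on class $+1$. In particular, for $0<\epsilon<\eta$,*

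$$\mathcal R_{\rm nat}(f_{\rm rob},-1)<\mathcal R_{\rm nat}(f_{\rm nat},-1),\qquad \mathcal R_{\rm nat}(f_{\rm rob},+1)>\mathcal R_{\rm nat}(f_{\rm nat},+1).$$

**Proof of Theorems 1 and 2 and Corollary 1.**

*Step 1: the weights.* Constant classifiers have error $1/2$, which Step 2 will beat, so we may take $\|w\|_2=1$. Given $y$, the variable $y\langle w,x\rangle$ is normal with mean $\langle w,\theta\rangle$ and standard deviation $\sigma$ or $K\sigma$. The worst perturbation lowers it by $\epsilon\|w\|_1$. Hence classes $-1$ and $+1$ have robust errors $\Phi(-u)$ and $\Phi(-v)$, where

$$u=\frac{m-b}{\sigma},\qquad v=\frac{m+b}{K\sigma},\qquad m=\langle w,\theta\rangle-\epsilon\|w\|_1.\tag{2}$$

The standard errors are given by the same formulas with $\langle w,\theta\rangle$ in place of $m$.

For every $b$, both robust errors strictly decrease in $m$. By Cauchy–Schwarz,

$$m\le(\eta-\epsilon)\|w\|_1\le(\eta-\epsilon)\sqrt d,$$

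with equality throughout exactly when $w=\mathbf 1/\sqrt d$. This $w$ is therefore strictly best for every $b$, and we fix it.

*Step 2: the line.* As $b$ varies, $(u,v)$ traces the line $u+Kv=2m/\sigma=(K^2-1)B$. Parametrize this line by

$$u=Kt-B,\qquad v=KB-t,\qquad t\in\mathbb R,$$

and put $T=\sqrt{B^2+q}$. The cross terms in $u^2-v^2$ cancel, so

$$2\log\frac{\varphi(v)}{K\varphi(u)}=u^2-v^2-2\log K=(K^2-1)(t^2-T^2).\tag{3}$$

The robust error $\frac12[\Phi(-u)+\Phi(-v)]$ has $t$-derivative $\frac12[\varphi(v)-K\varphi(u)]$, which by (3) has the sign of $t^2-T^2$. So the error rises from its limit $1/2$ at $-\infty$, falls on $[-T,T]$, and rises again to its limit $1/2$ at $+\infty$. Its unique global minimum is therefore at $t=T$, and is below $1/2$.

Thus the optimum has $u=KT-B$ and $v=KB-T$. Replacing $m$ by $\langle w,\theta\rangle=m+\sqrt d\,\epsilon$ in (2) gives Theorem 2. The case $\epsilon=0$ gives the uniqueness and the formulas in Theorem 1.

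*Step 3: the hyperbola.* At the optimum, $u=KT-B>0$ and (3) vanishes, so

$$u=\sqrt{v^2+2\log K}.\tag{4}$$

In particular $u>v$, which at $\epsilon=0$ is the inequality in Theorem 1. By (2) and (4),

$$\frac{2m}{\sigma}=Kv+\sqrt{v^2+2\log K},\qquad \frac{2b}{\sigma}=Kv-\sqrt{v^2+2\log K}.\tag{5}$$

The square root has slope between $-1$ and $1$, and $K>1$, so both right-hand sides strictly increase with $v$. Raising $\epsilon$ lowers $m=(\eta-\epsilon)\sqrt d$, hence lowers $v$, and hence lowers $b$. Since $w$ is unchanged, the standard error strictly falls on class $-1$ and strictly rises on class $+1$. This is Corollary 1. ∎

The choice $\theta=\eta\mathbf 1$ and the $\ell_\infty$ norm serve only to identify $w$. The hyperbola (4) depends on $K$ alone. Appendix A uses this to treat the case where $w$ changes with the radius.

## 4 Related Work

**Linear Classification of Gaussian Data.** Describing a linear rule by its two standardized margins goes back at least to Anderson and Bahadur (1962), who studied normal classes with unequal covariances. The condition $\varphi(v)=K\varphi(u)$ is the classical fact that the class densities agree at an optimal threshold. Normalizing $w$ and subtracting a dual-norm term from the margin, as in Step 1, is also standard. For robust classification of Gaussians with a common covariance, see Bhagoji et al. (2019), Dan et al. (2020), Dobriban et al. (2020) and Hu et al. (2023). We claim none of these ingredients as new.

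**Fairness in Robust Learning.** The model (1) and the results of Section 3 are due to Xu et al. (2021), as is the idea of proving Corollary 1 by showing that the intercept decreases. The closest later result that we know is that of Tran et al. (2022). They show in one dimension, under an upper bound on $K$, that the robust threshold is monotone in the radius, and they deduce this from its closed form. Lee et al. (2024) use closed-form errors to show that the disparity shrinks as the classes move apart. Ma et al. (2022) study how the disparity of robust accuracy depends on the radius. Zhong and Tandon (2024) follow the solve-and-substitute route to analyze mixup. Hu et al. (2023) allow general means and $\ell_p$ perturbations, but their disparity comes from unequal class priors under a common covariance. What we add is the parametrization in Step 2, which completes the square in advance, and the monotonicity argument (5).

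## 5 Conclusion

We proved the main result of Xu et al. in full by following the two standardized margins of a linear classifier. The adversary moves the line of available margins, while the optimum stays on a fixed hyperbola. That hyperbola has slope less than $1<K$ in absolute value, which forces the decision boundary toward the class with larger variance.

## References

- Anderson, T. W. and Bahadur, R. R. Classification into two multivariate normal distributions with different covariance matrices. *Ann. Math. Statist.* 33(2):420–431, 1962.
- Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- Dan, C., Wei, Y., and Ravikumar, P. Sharp statistical guarantees for adversarially robust Gaussian classification. arXiv:2006.16384, 2020.
- Dobriban, E., Hassani, H., Hong, D., and Robey, A. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.
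- Hu, Y., Wu, F., Zhang, H., and Zhao, H. Understanding the impact of adversarial robustness on accuracy disparity. *ICML*, 2023. arXiv:2211.15762.
- Lee, H., Lee, S., Jang, H., Park, J., Bae, H., and Yoon, S. DAFA: Distance-aware fair adversarial training. *ICLR*, 2024. arXiv:2401.12532.
- Ma, X., Wang, Z., and Liu, W. On the tradeoff between robustness and fairness. *NeurIPS*, 2022.
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- Tran, C., Zhu, K., Fioretto, F., and Van Hentenryck, P. Fairness increases adversarial vulnerability. arXiv:2211.11835, 2022.
- Tsipras, D., Santurkar, S., Engstrom, L., Turner, A., and Madry, A. Robustness may be at odds with accuracy. *ICLR*, 2019.
- Xu, H., Liu, X., Li, Y., Jain, A. K., and Tang, J. To be robust or to be fair: Towards fairness in adversarial training. *ICML*, 2021. arXiv:2010.06121.
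- Zhong, M. and Tandon, R. Learning fair robustness via domain mixup. arXiv:2411.14424, 2024.

## A Appendix: Robust and Non-Robust Features

The proof in Section 3 does not depend on this appendix.

Following Tsipras et al. (2019), Xu et al. also consider the mean $\theta=(\eta,\dots,\eta,\gamma,\dots,\gamma)$ with $\gamma<\epsilon<\eta$, where robust training may harm both classes. Their Theorem 3 states that class $+1$ is harmed more, assuming that the $\gamma$-coordinates far outnumber the $\eta$-coordinates. The following statement contains theirs, by taking the smaller radius to be $0$, and needs no such assumption.

**Theorem 3.** *In (1), let $\theta\in\mathbb R^d$ be arbitrary, and measure perturbations in an arbitrary norm. At every radius, some linear classifier minimizes the robust error. If $f$ and $f'$ are such minimizers at radii $0\le\epsilon<\epsilon'$, then*

$$\mathcal R_{\rm nat}(f',+1)-\mathcal R_{\rm nat}(f,+1)>\max\big\{0,\ \mathcal R_{\rm nat}(f',-1)-\mathcal R_{\rm nat}(f,-1)\big\}.$$

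**Proof.** Formula (2) holds with $m=\langle w,\theta\rangle-\epsilon\|w\|_*$, where $\|\cdot\|_*$ is the dual norm. The minimization in Step 2 and the identities (4) and (5) hold for every real $m$, with $B=2m/((K^2-1)\sigma)$. So the optimal classifiers are those for which $w$ maximizes $m$ on the Euclidean unit sphere and $b$ is determined by (5). They exist by compactness.

Put $\mu=\langle w,\theta\rangle$, and use primes for the quantities belonging to $f'$. By optimality of $w$,

$$m'<\mu'-\epsilon\|w'\|_*\le m,$$

so (5) gives $b'<b$. Next we use the usual comparison of two penalized problems. Optimality of $w$ and $w'$ gives

$$\mu-\mu'\ge\epsilon\,(\|w\|_*-\|w'\|_*),\qquad \mu'-\mu\ge\epsilon'(\|w'\|_*-\|w\|_*).$$

Adding these shows that $\|w\|_*\ge\|w'\|_*$, and the first then gives $\mu'\le\mu$. Hence the standard error on class $+1$, which is $\Phi(-(\mu+b)/(K\sigma))$, is strictly larger for $f'$.

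It remains to prove $G(\mu',b')>G(\mu,b)$, where

$$G(z,c)=\Phi\Big(-\frac{z+c}{K\sigma}\Big)-\Phi\Big(-\frac{z-c}{\sigma}\Big)$$

is the gap between the two standard errors. For $z=m'+\sigma s$ with $s\ge0$, put

$$U=\frac{z-b'}{\sigma}=u'+s,\qquad V=\frac{z+b'}{K\sigma}=v'+\frac sK.$$

Since $u'>|v'|$ by (4), we have $U\pm V\ge u'\pm v'>0$. Multiplying these two inequalities gives $U^2-V^2\ge2\log K$. Therefore

$$K\sigma\,\partial_zG(z,b')=K\varphi(U)-\varphi(V)\le0\qquad\text{for all }z\ge m'.$$

Now $m'\le\mu'\le\mu$, and $G$ strictly decreases in its second argument. It follows that

$$G(\mu',b')\ge G(\mu,b')>G(\mu,b).\qquad∎$$
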